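\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hy}[1]{(\mathcal{H}.#1)}
\allowdisplaybreaks

\begin{document}

\title[Controllability under bounded perturbations]{A necessary and sufficient condition for exact controllability under bounded Lipschitz perturbations in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} By a theorem of Lukes, a controllable linear system in finite dimension stays controllable when a bounded nonlinearity is added. We determine when this holds for Lipschitz nonlinearities in a separable complex Hilbert space. Let $(A,B)$ be exactly controllable, where either $B$ is bounded, or $B$ is admissible and the semigroup is surjective. All bounded Lipschitz perturbations preserve exact controllability if and only if there is no weakly null sequence of unit vectors $v_n$ with $B^*v_n\to0$ and $(\lambda_n-A^*)v_n$ bounded for some scalars $\lambda_n$. In that case controllability holds in every time. It also survives impulses, infinite delays that are Lipschitz in $L^2$ in time, and additive fractional noise with $H>\frac12$, the control being allowed to depend on the whole noise path. In the opposite case, a smooth Lipschitz perturbation of arbitrarily small uniform norm makes the set reachable from $0$ meagre. We also find the critical Lipschitz constant, for each horizon when delays are allowed and for large horizons when they are not.

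\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 93C25, 35R10, 47H10, 60G22.

\section{Introduction}

A basic question of control theory is whether the controllability of a linear system passes to its nonlinear perturbations. In finite dimension, Lukes \cite{lukes} showed that it always does for bounded continuous perturbations, however large they are. His proof uses Schauder's theorem. In infinite dimension that theorem requires compactness, even for Lipschitz maps \cite{lin}. The subject of this paper is what remains of Lukes' result for equations of the form
\begin{equation}\label{eq1}
\begin{split}
dx(t)&=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t),\qquad t\in[0,T],\\
x(t_k^+)-x(t_k^-)&=I_k(x(t_k^-)),\qquad k=1,\dots,m,\\
x(t)&=\varphi(t),\qquad t\le 0.
\end{split}
\end{equation}
The operator $A$ generates a $C_0$-semigroup $(S(t))_{t\ge0}$ on a Hilbert space $X$, the control operator $B$ may be unbounded, and $B^H$ is a fractional Brownian motion with $H>\frac12$. The history is $x_t(s)=x(t+s)$, $s\le0$. The impulse times satisfy $0=t_0<t_1<\dots<t_m<T$, and $m=0$ is allowed.

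Most abstract results assume that the linear part is exactly controllable and add compactness or smallness. Compact perturbations are treated in \cite{seidman,duprez}, and small ones are reviewed in \cite{zhang09}. Conditions involving measures of noncompactness appear in \cite{obu,zawiski}, and sufficient conditions for globally Lipschitz nonlinearities in \cite{zhang00}. Our starting point is the paper of Lakhel \cite{lakhel}, which treats \eqref{eq1} with a neutral term, an analytic semigroup and a bounded $B$. The proof there uses Krasnoselskii's theorem, a smallness condition on the Lipschitz constants, and compactness of $S(t)$. With a bounded $B$, however, a compact semigroup can be exactly controllable only in finite dimension \cite{trig,hern}. One therefore wants to know whether smallness is needed once compactness is given up, and how much.

We know of no earlier necessary and sufficient condition for this problem. Ours is expressed through the number
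\begin{equation}\label{radius}
r(A,B)=\inf\ \liminf_{n\to\infty}|(\lambda_n-A^*)v_n|\in[0,\infty].
\end{equation}
The infimum is taken over all $\lambda_n\in\mathbb{C}$ and all unit vectors $v_n\in D(A^*)$ with $v_n\rightharpoonup0$ and $B^*v_n\to0$, and $\inf\emptyset=\infty$. This is a variant, modulo compact operators, of Eising's distance to uncontrollability \cite{eising}. Assume that $(A,B)$ is exactly controllable and, if $B$ is unbounded, that $B$ is admissible and $S(1)$ is onto. We prove the following.
\begin{enumerate}
\item Every bounded Lipschitz perturbation preserves exact controllability if and only if $r(A,B)=\infty$. Then \eqref{eq1} is controllable for every $T>t_m$ (Theorem \ref{th3}).
\item For bounded perturbations without delay and large horizons, the critical Lipschitz constant is $r(A,B)$. Above it, a smooth perturbation of arbitrarily small uniform norm leaves only a meagre set of states reachable from $0$ (Theorem \ref{th2}).
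\item When delays are allowed, the critical constant at each horizon is the best constant in a weighted inequality for the adjoint equation (Theorem \ref{th1}). Below it Krasnoselskii's theorem applies, after a suitable choice of norm and control operator. Above it there is a counterexample.
\end{enumerate}
For delay terms, Lipschitz constants and bounds are measured in $L^2$ in time. A Lipschitz constant exactly equal to the critical one is not treated. As in \cite{lakhel}, the control may depend on the whole path of the noise, and we make no claim about adapted controls.

For analytic semigroups and bounded $B$, which is the setting of \cite{lakhel}, the condition $r(A,B)=\infty$ says that the range of $B$ has finite codimension. In that setting we also treat a neutral term, without impulses (Corollary \ref{cor}). The condition fails for every system with a positive minimal control time. It holds for the Schr\"odinger equation on a closed manifold under geometric control, although that equation has no smoothing effect.

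Several tools come from earlier work. The passage from resolvent inequalities to observability by time cut-offs and Plancherel's theorem is that of \cite{bz,miller}. It was extended to certain non-unitary groups and time-dependent generators in \cite{jz,hho}. Our separation argument follows the lossless S-procedure of Megretski and Treil \cite{mt}, with weakly null sequences in place of time shifts. We also use a truncation map of Moulis \cite{moulis}, an interpolation lemma of Lance \cite{lance}, and a category argument in the manner of \cite{bms}.

Section 2 contains the facts we need on the noise and the linear system, together with the lemmas behind the counterexamples. The controllability theorems are proved in Section 3, and Section 4 gives three examples.

\section{Preliminaries}

Throughout, $X$ and $U$ are separable complex Hilbert spaces, $\dim X=\infty$, and $|\cdot|$ denotes their norms. Smoothness of maps on $X$ is meant in the real sense. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$ in time. Fix an orthonormal basis $(e_j)_{j\ge1}$ of $X$. Let $K_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$, with $K_0=0$.

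Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a fractional Brownian motion $B^H$, $H\in(\frac12,1)$, with values in a separable Hilbert space and trace class covariance $Q$. Let $\mathcal L_2^0$ be the space of $Q$-Hilbert--Schmidt operators into $X$.

\begin{lemma}\label{noise}
If $\sigma\in L^2(0,T;\mathcal L^0_2)$, then $Z(t)=\int_0^tS(t-s)\sigma(s)\,dB^H(s)$ has a continuous version, and $\E\sup_{t\le T}|Z(t)|^2<\infty$.
\end{lemma}

\begin{proof}
Wiener integrals satisfy $\E|\int\psi\,dB^H|^2\le c\|\psi\|^2_{L^{1/H}}$; see \cite{nualart}. Let $0<\alpha<H-\frac12$. By H\"older's inequality, the Gaussian variables $\int_0^t(t-s)^{-\alpha}S(t-s)\sigma(s)\,dB^H(s)$ have moments of every order bounded on $[0,T]$. The factorization method \cite[Chapter 5]{dpz} gives the claim.
\end{proof}

Let $A$ generate a $C_0$-semigroup $S$ on $X$. A control operator $B$ is \emph{admissible} if $B^*:D(A^*)\to U$ is bounded for the graph norm and $\int_0^1|B^*S^*(t)v|^2dt\le c|v|^2$ on $D(A^*)$. Every bounded $B$ is admissible. We assume admissibility and refer to \cite[Chapter 4]{tw} for its standard consequences. For $\tau>0$, the formula
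\[
\Phi(u,\psi)(t)=\int_0^tS(t-s)\big(Bu(s)+\psi(s)\big)\,ds
\]
defines a bounded operator from $L^2(0,\tau;U)\times L^2(0,\tau;X)$ to $C([0,\tau];X)$. The pair $(A,B)$ is \emph{exactly controllable in time $\tau$} if $W_\tau u=\Phi(u,0)(\tau)$ maps onto $X$. We then fix a bounded right inverse $W_\tau^+$.

Let $\Z_\tau$ be the space of mild solutions of
\[
z'=A^*z+h\quad\text{on }[0,\tau],\qquad z(0)\in X,\quad h\in L^2(0,\tau;X).
\]
We identify $z$ with $(z(0),h)$, so that $\Z_\tau$ is a Hilbert space. The letters $h$, $h_n$ always denote the forcing terms of $z$, $z_n$. The map $z\mapsto B^*z$ extends from classical solutions to a bounded operator $\Z_\tau\to L^2(0,\tau;U)$. We write $\check y(t)=y(\tau-t)$.

\begin{lemma}\label{linear}
Let $K$ be an orthogonal projection of finite rank.
\begin{itemize}
\item[(i)] If $y=\Phi(u,\psi)$ and $z\in\Z_\tau$, then
\begin{equation}\label{dual}
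\langle y(\tau),z(0)\rangle=(\check u,B^*z)+(\check\psi,z)-(\check y,h).
\end{equation}
\item[(ii)] The maps $z\mapsto Kz$ and $(u,\psi)\mapsto K\Phi(u,\psi)$ are compact into $L^2(0,\tau;X)$. The map $v\mapsto\Phi(0,Kv)$ is compact into $C([0,\tau];X)$.
\item[(iii)] If $S(1)$ is onto, there is $c_0$, independent of $\tau$, such that for $z\in\Z_\tau$ and $|t-s|\le1$,
\begin{equation}\label{two}
|z(t)|\le c_0\Big(|z(s)|+\Big|\int_s^t|h(r)|\,dr\Big|\Big).
\end{equation}
In particular $\sup_t|z(t)|\le C_\tau(\|z\|+\|h\|)$.
\item[(iv)] If $B$ is bounded and $W_\tau$ is onto, then $S(1)$ is onto.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), differentiate $\langle y(t),z(\tau-t)\rangle$ for smooth data and use density. In (ii), the first two maps are bounded from a Hilbert space into $C([0,\tau];KX)$, hence Hilbert--Schmidt into $L^2$. The third is compact by the Arzel\`a--Ascoli theorem, since $t\mapsto S(t)K$ is norm continuous with compact values. In (iii), the operators $S^*(t)$, $0\le t\le1$, are uniformly bounded above and below, and \eqref{two} follows from Duhamel's formula. In (iv), which is known \cite{lw}, we have
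\[
c|v|^2\le\int_0^\tau|B^*S^*(t)v|^2dt\le C\delta|v|^2+C|S^*(\delta)v|^2 .
\]
So $S(\delta)$ is onto for all small $\delta$, and hence $S(1)$ is onto.
\end{proof}

We next describe the delay terms. Let $\gamma\in\R$ and $L\ge0$.

\begin{definition}
A map $F$ of $L^2(0,\tau;X)$ into itself has \emph{$\gamma$-gain at most $L$} if, for all $x,y$ and all $t\in[0,\tau]$,
\begin{equation}\label{gain}
\int_0^te^{2\gamma s}|(Fx)(s)-(Fy)(s)|^2ds\le L^2\int_0^te^{2\gamma s}|x(s)-y(s)|^2ds .
\end{equation}
\end{definition}

Such a map is causal: $Fx$ on $(0,t)$ depends only on $x$ on $(0,t)$. A linear map satisfies \eqref{gain} if and only if it is causal and has norm at most $L$ in $L^2(e^{2\gamma t}dt;X)$. By Young's inequality, $(Fx)(t)=f(t,x_t)$ with a fixed initial history satisfies \eqref{gain} when
\[
|f(t,\phi_1)-f(t,\phi_2)|\le\int_{[0,\infty)}|\phi_1(-s)-\phi_2(-s)|\,\mu(ds),\qquad\int e^{\gamma s}\mu(ds)\le L .
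\]
This covers discrete and distributed infinite delays. A term $f(t,x(t))$ that is $L$-Lipschitz in $x(t)$ satisfies \eqref{gain} for every $\gamma$.

Under \eqref{gain}, Picard iteration shows that $x=b+\Phi(u,Fx)$ has a unique solution for each $b\in C([0,\tau];X)$ and each $u$. The solution depends on $(b,u)$ in a Lipschitz way.

The next lemma is a case of Lance's theorem \cite{lance}. We include a direct proof.

\begin{lemma}\label{interp}
Let $z,k\in L^2(0,\tau;X)$ satisfy $\int_0^te^{2\gamma s}|k|^2ds\le L^2\int_0^te^{2\gamma s}|z|^2ds$ for all $t$. Then $Gz=k$ for some linear map $G$ of $\gamma$-gain at most $L$.
\end{lemma}

\begin{proof}
After conjugation by $e^{\gamma t}$ we may take $\gamma=0$. Put $a(t)=\int_0^t|k|^2$ and $b(t)=L^2\int_0^t|z|^2$. For scalar $\phi\in L^2(0,\infty)$, let
\[
V_1\phi=(\phi\circ a)\,k,\qquad V_2\phi=L\,(\phi\circ b)\,z .
\]
Then $\int_0^t|V_1\phi|^2=\int_0^{a(t)}|\phi|^2$ and $\int_0^t|V_2\phi|^2=\int_0^{b(t)}|\phi|^2$. Hence $G=LV_1V_2^*$ has norm at most $L$. Since $Lz=V_21_{[0,b(\tau)]}$, we get $Gz=V_11_{[0,b(\tau)]}=k$. If $x$ vanishes on $(0,t)$, then $V_2^*x$ vanishes on $(0,b(t))$, which contains $(0,a(t))$. So $Gx$ vanishes on $(0,t)$.
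\end{proof}

The following construction goes back to Moulis \cite{moulis}. We use a logarithmic cut-off to bring the Lipschitz constant close to $1$.

\begin{lemma}\label{trunc}
For every $\eps>0$ there is a $C^\infty$ map $\theta:X\to X$ with $|\theta|\le\eps$, with Lipschitz constant at most $1+\eps$, and with the following property. For each compact set $D\subset X$ there is $n$ such that $x-\theta(x)\in K_nX$ for all $x\in D$.
\end{lemma}

\begin{proof}
Let $\Lambda\ge1$ and $\delta=\eps e^{-\Lambda}$. Choose a smooth $a:[0,\infty)\to[0,1]$ with $a=1$ on $[0,\delta]$, $a=0$ on $[\eps,\infty)$ and $|a'(s)|\le2/(\Lambda s)$. Put $d_j(x)=|x-K_{j-1}x|$ and
\[
\theta(x)=\sum_{j\ge1}a(d_j(x))\,\langle x,e_j\rangle e_j .
\]
Only indices with $d_j(x)<\eps$ contribute, so $|\theta|\le\eps$. On a neighbourhood of any compact set we have $d_j<\delta$ for all $j$ beyond some $n$. There $x-\theta(x)$ is a finite sum of smooth terms with values in $K_nX$.

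The $d_j$ are $1$-Lipschitz and $|\langle x,e_j\rangle|^2=d_j^2-d_{j+1}^2$. Therefore the derivative of $\theta$ has norm at most
\[
1+\frac2\Lambda\Big(\sum_{j:\ \delta\le d_j\le\eps}\big(1-d_{j+1}^2/d_j^2\big)\Big)^{1/2}\le1+\frac{2\sqrt{1+2\Lambda}}{\Lambda}.
\]
Here we bounded the last term of the sum by $1$ and the others by $2\log(d_j/d_{j+1})$. It remains to take $\Lambda$ large.
\end{proof}

\begin{definition}
A sequence $(z_n)$ in $\Z_\tau$ is \emph{invisible} if $z_n\rightharpoonup0$ in $\Z_\tau$ and $\|B^*z_n\|\to0$.
\end{definition}

By Lemma \ref{linear}(ii), a bounded sequence in $\Z_\tau$ is weakly null if and only if $\|K_pz_n\|\to0$ for every $p$. The last lemma merges a sequence of perturbations into one whose effect no finite number of extra controls can undo.

\begin{lemma}\label{glue}
Let $(z_n)$ be invisible, with $\inf_n|z_n(0)|>0$. Let $G_n$ be linear maps of $\gamma$-gain at most $L$ with $\|G_nz_n-h_n\|\to0$. Then there is a linear map $F$ of $\gamma$-gain at most $L$, commuting with infinitely many $K_p$, such that
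\[
E_\tau=\Big\{y(\tau):\ y=\Phi(u,Fy+v),\ u\in L^2(0,\tau;U),\ v\in\bigcup_pL^2(0,\tau;K_pX)\Big\}
\]
is a meagre Borel linear subspace of $X$.

Suppose in addition that the $z_n$ are defined on $[0,\infty)$, that the hypotheses hold for every $\tau$, and that the $G_n$ are constant operators on $X$. Then $F$ can be taken to be a constant operator $P$ on $X$, of norm at most $L$, which serves for all integers $\tau$.
\end{lemma}

\begin{proof}
We choose increasing sequences $n_j$ and $\nu_j$, starting from $\nu_1=0$. Given $\nu_j$, Lemma \ref{linear}(ii) and weak convergence provide $n_j$ such that
\begin{equation}\label{low}
\|K_{\nu_j}z_{n_j}\|\le\frac1j,\qquad|(\check y,K_{\nu_j}h_{n_j})|\le\frac{\|u\|+\|\psi\|}{j}\quad\text{whenever }y=\Phi(u,\psi).
\end{equation}
Then choose $\nu_{j+1}>\nu_j$ such that
\begin{equation}\label{high}
\|(I-K_{\nu_{j+1}})z_{n_j}\|+\|(I-K_{\nu_{j+1}})h_{n_j}\|\le1/j .
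\end{equation}
Relabel $n_j$ as $j$. Put $Q_j=K_{\nu_{j+1}}-K_{\nu_j}$ and $G=\sum_jQ_jG_jQ_j$. The $Q_j$ are mutually orthogonal, so $G$ has $\gamma$-gain at most $L$. Since $\|z_j-Q_jz_j\|\to0$, we have in $L^2$
\begin{equation}\label{Gz}
Gz_j=Q_jG_jz_j+o(1)=Q_jh_j+o(1)=h_j-K_{\nu_j}h_j+o(1).
\end{equation}
Define $Fy$ as the time reversal of $G^*\check y$, the adjoint being taken in unweighted $L^2$. Taking the adjoint and reversing time each reverse causality and the sign of $\gamma$. Hence $F$ has $\gamma$-gain at most $L$. It commutes with every $K_{\nu_j}$.

Fix $p$. Let $y=\Phi(u,Fy+v)$ with $v=K_pv$ and $\|u\|+\|v\|\le p$, and let $D_p$ be the set of the corresponding values $y(\tau)$. Since $y$ is a bounded linear function of $(u,v)$, the set $D_p$ is weakly compact, hence closed. By \eqref{dual},
\[
\langle y(\tau),z_j(0)\rangle=(\check u,B^*z_j)+(\check v,K_pz_j)+(\check y,Gz_j-h_j).
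\]
By invisibility, \eqref{low} and \eqref{Gz}, this tends to $0$ uniformly on $D_p$. As $\inf_j|z_j(0)|>0$, the set $D_p$ contains no ball. Thus $E_\tau=\bigcup_pD_p$ is meagre and Borel.

For the last assertion, impose \eqref{low} and \eqref{high} at stage $j$ for all the horizons $\tau=1,\dots,j$. Then $G$ is constant, and $P=G^*$.
\end{proof}

\section{Controllability Results}

Fix a deterministic initial history $\varphi$. We identify the nonlinearity in \eqref{eq1} with the map $\ff$ of $L^2(0,T;X)$ into itself given by $(\ff x)(t)=f(t,x_t)$. Every map satisfying \eqref{gain} is admitted as a nonlinearity.

\begin{definition}
A \emph{mild solution} of \eqref{eq1} is a process $x$, equal to $\varphi$ on $(-\infty,0]$, whose paths on $[0,T]$ are continuous except for jumps at the $t_k$ and almost surely satisfy
\[
x(t)=S(t)\varphi(0)+Z(t)+\Phi(u,\ff x)(t)+\sum_{0<t_k<t}S(t-t_k)I_k(x(t_k^-)),\qquad t\in[0,T].
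\]
\end{definition}

\begin{definition}
System \eqref{eq1} is \emph{controllable} on $[0,T]$ if for each $x_1\in L^2(\Omega;X)$ some control $u\in L^2(\Omega;L^2(0,T;U))$ gives $x(T)=x_1$ almost surely.
\end{definition}

We use the following fixed point theorem; see \cite{smart}.

\begin{theorem}[Krasnoselskii]\label{kras}
Let $V$ be a nonempty bounded closed convex subset of a Banach space. Let $\Pi_1$ be a contraction on $V$, and let $\Pi_2$ be continuous on $V$ with relatively compact range. If $\Pi_1x+\Pi_2y\in V$ for all $x,y\in V$, then $\Pi_1+\Pi_2$ has a fixed point.
\end{theorem}

Our hypotheses are as follows.
\begin{itemize}
\item[$\Hy1$] $A$ generates a $C_0$-semigroup, $B$ is admissible, and $S(1)$ is onto.
\item[$\Hy2$] $(A,B)$ is exactly controllable in some time.
\item[$\Hy3$] $\ff$ has $\gamma$-gain at most $L$.
\item[$\Hy4$] $\|\ff x\|/\|x\|\to0$ as $\|x\|\to\infty$.
\item[$\Hy5$] The $I_k$ are continuous with at most linear growth, and $\sigma\in L^2(0,T;\mathcal L_2^0)$.
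\end{itemize}
Surjectivity of $S(1)$ holds for groups, and follows from $\Hy2$ when $B$ is bounded. Hypothesis $\Hy4$ holds when $f$ is bounded. Under $\Hy1$, $\Hy3$ and $\Hy5$, solving on successive intervals gives a unique mild solution for each control. By Lemma \ref{noise} it satisfies $\E\sup_{0\le t\le T}|x(t)|^2<\infty$.

Call $w:[0,\tau]\to(0,\infty)$ a \emph{$\gamma$-weight} if $e^{-2\gamma t}w(t)$ is nonincreasing. Let $\rho_\gamma(\tau)\in[0,\infty]$ be the supremum of the numbers $\rho\ge0$ for which there are a $\gamma$-weight $w$, a projection $K=K_n$ and a constant $C>0$ with
\begin{equation}\label{obs}
\rho^2\int_0^\tau w|z|^2dt\le\int_0^\tau w|h|^2dt+C\big(\|B^*z\|^2+\|Kz\|^2\big)\qquad\text{for all }z\in\Z_\tau .
\end{equation}
The first theorem shows that this is the critical Lipschitz constant at the horizon $\tau$.

\begin{theorem}\label{th1}
Assume $\Hy1$, and let $\gamma\in\R$ and $\tau>0$.
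\begin{itemize}
\item[(i)] Suppose that $(A,B)$ is exactly controllable in time $\tau\le T-t_m$, and that $\Hy3$--$\Hy5$ hold with $L<\rho_\gamma(\tau)$. Then \eqref{eq1} is controllable on $[0,T]$.
\item[(ii)] Let $L>\rho_\gamma(\tau)$, $\eps>0$, $T=\tau$ and $m=0$. There is a map $\ff$ of $\gamma$-gain at most $L$, with $\sup_x\|\ff x\|\le\eps$, which has the following property. For every $\varphi$ and every $\sigma\in L^2(0,T;\mathcal L_2^0)$, all $x_1\in X$ outside a meagre set satisfy $\mathbb P(x(T)=x_1)=0$ for every control.
\end{itemize}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), and Steps 3--5 prove (ii).

\smallskip
\emph{Step 1: The control operator.} Fix $\rho>L$ and $w,K,C$ as in \eqref{obs}. Equip $L^2(0,\tau;X)$ with the equivalent norm $\|y\|_w^2=\int_0^\tau|\check y|^2w^{-1}dt$. Consider the space of triples $(h,B^*z,Kz)$, $z\in\Z_\tau$, with squared norm given by the right side of \eqref{obs}. For $\psi\in L^2(0,\tau;X)$, the functional $z\mapsto(\check\psi,z)$ is well defined on this space and has norm at most $\rho^{-1}\|\psi\|_w$. The Riesz theorem gives $(y,u,v)$, depending linearly on $\psi$, such that
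\begin{gather*}
(\check\psi,z)=(\check y,h)-(\check u,B^*z)-(\check v,Kz)\qquad\text{for all }z\in\Z_\tau,\\
\|y\|_w^2+C^{-1}(\|u\|^2+\|v\|^2)\le\rho^{-2}\|\psi\|_w^2 .
\end{gather*}
Let $y_1=\Phi(u,\psi+Kv)$. By \eqref{dual}, $\langle y_1(\tau),z(0)\rangle=(\check y-\check y_1,h)$. Since $z(0)$ and $h$ are arbitrary, $y_1=y$ and $y_1(\tau)=0$.

We now remove the extra control $Kv$. Put
\begin{equation}\label{remove}
u_v=W_\tau^+\big(\Phi(0,Kv)(\tau)\big),\quad\mathcal U\psi=u+u_v,\quad R_1\psi=y,\quad R_2\psi=\Phi(u_v,-Kv).
\end{equation}
Then $\mathcal U$ is bounded, $R_2$ is compact by Lemma \ref{linear}(ii), and
\begin{equation}\label{split}
\Phi(\mathcal U\psi,\psi)=R_1\psi+R_2\psi,\qquad\Phi(\mathcal U\psi,\psi)(\tau)=0,\qquad\|R_1\psi\|_w\le\rho^{-1}\|\psi\|_w .
\end{equation}

\emph{Step 2: The fixed point.} Let $x^0$ be the mild solution with zero control. Put $T_0=T-\tau$ and $\eta=x_1-x^0(T)$, and fix a point of $\Omega$. For $y\in L^2(0,\tau;X)$, extended by zero to negative times, set
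\[
F(y)=\big(\ff(x^0+y(\cdot-T_0))-\ff x^0\big)(T_0+\cdot).
\]
No impulse occurs after $T_0$. It therefore suffices to find $u$ and $y$ with $y=\Phi(u,F(y))$ and $y(\tau)=\eta$, and to apply $u(\cdot-T_0)$ on $[T_0,T]$.

The map $F$ has $\gamma$-gain at most $L$. The function $e^{-2\gamma s}/w(\tau-s)$ is positive and nonincreasing, so it is a superposition of indicators of initial intervals. Integrating \eqref{gain} accordingly shows that $F$ is $L$-Lipschitz for $\|\cdot\|_w$. Define
\[
\Pi_1y=\Phi(W_\tau^+\eta,0)+R_1F(y),\qquad\Pi_2y=R_2F(y).
\]
Then $\Pi_1$ is a contraction with constant $L/\rho$, and $\Pi_2$ is continuous and compact on bounded sets. By $\Hy3$ and $\Hy4$, for each $\delta>0$ we have $\|F(y)\|\le\delta\|y\|+C_\delta(1+\|x^0\|)$. So Theorem \ref{kras} applies in a ball of radius $C'(1+|\eta|+\|x^0\|)$, with $C'$ deterministic.

The map $\Pi_1+\Pi_2$ is measurable on $\Omega$ and continuous in $y$. Hence the fixed points in these balls form a jointly measurable set with nonempty sections. Aumann's selection theorem \cite[Theorem III.22]{cv} gives a measurable choice $y$. By \eqref{split}, the control $u=W_\tau^+\eta+\mathcal UF(y)$ satisfies $y=\Phi(u,F(y))$ and $y(\tau)=\eta$. It is square integrable because the radius is. This proves (i).

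\smallskip
\emph{Step 3: A separation argument.} Fix $L_0$ with $\rho_\gamma(\tau)<L_0<L$, and put
\[
J_t(z)=\int_0^te^{2\gamma s}\big(L_0^2|z(s)|^2-|h(s)|^2\big)ds .
\]
Let $p\ge1$ and $s_i=i\tau/p$. Let $\Gamma\subset\R^p$ be the set of limits of $(J_{s_i}(z_n))_{1\le i\le p}$ along invisible sequences with $\|z_n\|\to1$.

The set $\Gamma$ is convex. Indeed, given two such sequences and $a\in[0,1]$, consider $\sqrt a\,z_n+\sqrt{1-a}\,\tilde z_{k(n)}$. The $J_{s_i}$ and $\|\cdot\|^2$ are bounded Hermitian forms on $\Z_\tau$, and $\tilde z_k\rightharpoonup0$. So all cross terms tend to zero if $k(n)$ grows fast enough.

We claim that $\Gamma$ contains a point $q$ with $q_i>-1/p$ for all $i$. Otherwise, separation gives $\alpha_i\ge0$ with $\sum\alpha_i=1$ and $\sum\alpha_iq_i\le-1/p$ on $\Gamma$; this is trivial if $\Gamma$ is empty. Since $q_p$ is bounded above on $\Gamma$, we may increase $\alpha_p$ slightly and obtain $\alpha_p>0$ and $\sum\alpha_iq_i<0$ on $\Gamma$. Then $w=e^{2\gamma t}\sum\alpha_i1_{[0,s_i]}$ is a $\gamma$-weight. As $L_0>\rho_\gamma(\tau)$, there are $z_n$ with $\|z_n\|=1$ and
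\[
\sum_i\alpha_iJ_{s_i}(z_n)=\int_0^\tau w\big(L_0^2|z_n|^2-|h_n|^2\big)dt>n\big(\|B^*z_n\|^2+\|K_nz_n\|^2\big).
\]
Thus $h_n$ is bounded, and so is $z_n(0)$ by Lemma \ref{linear}(iii). The same inequality then shows that $(z_n)$ is invisible. A subsequence yields $q\in\Gamma$ with $\sum\alpha_iq_i\ge0$. This contradiction proves the claim.

\smallskip
\emph{Step 4: A linear perturbation.} By the claim, for each $p$ there is $z_p\in\Z_\tau$ with
\[
\|z_p\|=1,\qquad\|B^*z_p\|+\|K_pz_p\|\le1/p,\qquad J_{i\tau/p}(z_p)>-1/p\quad(1\le i\le p).
\]
The case $i=p$ bounds $\|h_p\|$, and hence $\sup_t|z_p(t)|$. So $(z_p)$ is invisible. Comparing $t$ with the next grid point gives $J_t(z_p)\ge-c/p$ for all $t$, with $c$ independent of $p$. Duhamel's formula now gives
\[
|z_p(t)|^2\le C\Big(|z_p(0)|^2+\frac1p+\int_0^t|z_p|^2ds\Big).
\]
By Gronwall's lemma and $\|z_p\|=1$, the norms $|z_p(0)|$ are bounded below for large $p$.

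Let $s$ be the first time at which $\int_0^se^{2\gamma t}|h_p|^2dt=c/p$, or $s=\tau$ if there is none. Put $k_p=1_{(s,\tau]}h_p$. Then $\|k_p-h_p\|\to0$, and $(z_p,k_p)$ satisfies the hypothesis of Lemma \ref{interp} with constant $L_0$. Lemmas \ref{interp} and \ref{glue} provide a linear map $F$ of $\gamma$-gain at most $L_0$ and a meagre subspace $E_\tau$.

\smallskip
\emph{Step 5: A bounded perturbation.} Take $\theta$ from Lemma \ref{trunc}, with a parameter $\eps'$ so small that $L_0(1+\eps')\le L$ and $\ff x=F(\theta\circ x)$ satisfies $\|\ff x\|\le\eps$. This $\ff$ has $\gamma$-gain at most $L$.

Let $x$ be the mild solution for any control. Each path of $x$ on $[0,T]$ has compact range, so $\theta\circ x-x$ takes its values in some $K_pX$. We may assume that $K_p$ commutes with $F$. Then $v=F(\theta\circ x-x)$ also takes its values in $K_pX$. Let $\bar x$ solve
\[
\bar x=S(\cdot)\varphi(0)+Z+\Phi(0,F\bar x),
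\]
an equation that does not involve the control. The difference $y=x-\bar x$ satisfies $y=\Phi(u,Fy+v)$. Therefore
\[
x(T)\in\bar x(T)+E_\tau\quad\text{almost surely.}
\]
The law of $\bar x(T)$ gives positive mass to at most countably many cosets of $E_\tau$. Their union is meagre, and $\mathbb P(x(T)=x_1)=0$ for every $x_1$ outside it.
\end{proof}

Without delay, the critical constant for large horizons is the number \eqref{radius}.

\begin{theorem}\label{th2}
Assume $\Hy1$ and $\Hy2$.
\begin{itemize}
\item[(i)] Let $L<r(A,B)$. There are $\tau_0$ and $\gamma_0$, depending only on $A$, $B$ and $L$, such that \eqref{eq1} is controllable whenever $T-t_m\ge\tau_0$ and $\Hy3$--$\Hy5$ hold with $\gamma\ge\gamma_0$. This covers every bounded measurable $f(t,x(t))$ that is $L$-Lipschitz in $x(t)$.
\item[(ii)] Let $L>r(A,B)$ and $\eps>0$. There is an $L$-Lipschitz $C^\infty$ map $f:X\to X$ with $|f|\le\eps$ such that the states reachable from $0$ by
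\begin{equation}\label{auto}
x'=Ax+f(x)+Bu,
\end{equation}
over all times and all $L^2$ controls, form a meagre subset of $X$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Functions vanishing at both ends.} Let $\rho<r(A,B)$. There are $K=K_n$ and $C$ such that
\begin{equation}\label{hautus}
\rho^2|v|^2\le|(\lambda-A^*)v|^2+C\big(|B^*v|^2+|Kv|^2\big),\qquad\lambda\in\mathbb{C},\ v\in D(A^*).
\end{equation}
Otherwise, unit vectors violating \eqref{hautus} with $K=K_n$ and $C=n$ would give $r(A,B)\le\rho$.

If $z\in\Z_\tau$ vanishes at $0$ and $\tau$, its Laplace transform satisfies $(\lambda-A^*)\hat z=\hat h$ and $B^*\hat z=\widehat{B^*z}$. Plancherel's theorem on the line $\operatorname{Re}\lambda=\beta$ gives, for every real $\beta$,
\begin{equation}\label{planch}
\rho^2\int_0^\tau e^{-2\beta t}|z|^2dt\le\int_0^\tau e^{-2\beta t}\big(|h|^2+C|B^*z|^2+C|Kz|^2\big)dt .
\end{equation}

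\emph{Step 2: Functions vanishing at one end.} Suppose only that $z(\tau)=0$, and extend $z$ and $h$ by zero to the right. Apply \eqref{two} with $s=t+1$, multiply by $e^{\gamma t}$ with $\gamma>0$, and take $L^2$ norms. We get
\[
\|e^{\gamma t}z\|\le c_0e^{-\gamma}\|e^{\gamma t}z\|+c_0\gamma^{-1}\|e^{\gamma t}h\| .
\]
So \eqref{planch} holds with $\beta=-\gamma$ once $e^{\gamma}\ge2c_0$ and $\gamma\ge2c_0\rho$. In the same way, if only $z(0)=0$, then \eqref{planch} holds with $\beta=\gamma$.

\smallskip
\emph{Step 3: A Gaussian weight.} Take $L<\rho<r(A,B)$, and choose $N$ so large that
\[
\rho_1^2:=e^{-1/N}\rho^2-\frac{\pi^2}{4N^2}>L^2 .
\]
Put $\tau_0=pN$ and $\gamma_0=\tau_0/(2N^3)$. Choose the integer $p$ so large that $(A,B)$ is exactly controllable in time $\tau_0$ and Step 2 applies with $\gamma_0$. Let $\kappa(t)=(t-\tau_0/2)^2/(2N^3)$ and $w=e^{-2\kappa}$. Since $\kappa'\ge-\gamma_0$ on $[0,\tau_0]$, this is a $\gamma$-weight for every $\gamma\ge\gamma_0$.

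For $0\le j\le p$, let $\chi_j(t)=\cos(\pi(t-jN)/(2N))$ when $|t-jN|\le N$, and $\chi_j(t)=0$ otherwise. If $z\in\Z_{\tau_0}$, then $\chi_jz\in\Z_{\tau_0}$, with forcing $\chi_jh+\chi_j'z$. Almost everywhere on $[0,\tau_0]$,
\[
\sum_j\chi_j^2=1,\qquad\sum_j|\chi_jh+\chi_j'z|^2=|h|^2+\frac{\pi^2}{4N^2}|z|^2 .
\]
Let $\ell_j$ be the tangent line to $\kappa$ at $jN$. On the support of $\chi_j$ we have $w\le e^{-2\ell_j}\le e^{1/N}w$. Inequality \eqref{planch} holds for $\chi_jz$ with the weight $e^{-2\ell_j}$. For $0<j<p$ this is Step 1. For $j=0$ and $j=p$ it is Step 2, the slopes being $-\gamma_0$ and $\gamma_0$.

Summing over $j$ gives \eqref{obs} with $\rho_1$ in place of $\rho$. Hence $\rho_\gamma(\tau_0)>L$ for $\gamma\ge\gamma_0$, and Theorem \ref{th1}(i) proves (i).

\smallskip
\emph{Step 4: Proof of (ii).} Let $r(A,B)<L_0<L$. Choose $v_n,\lambda_n$ as in \eqref{radius} such that $k_n=(\lambda_n-A^*)v_n$ has norm at most $L_0$. The function $z_n(t)=e^{\lambda_nt}v_n$ has forcing $h_n=e^{\lambda_nt}k_n$. Apply \eqref{two} between the times $0$ and $1$, taking for $t$ the one at which $|z_n|$ is larger. With $\beta_n=|\operatorname{Re}\lambda_n|$ this gives $1\le c_0(e^{-\beta_n}+L_0/\beta_n)$, so $\beta_n$ is bounded.

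Consequently $(z_n)$ is invisible on every interval $[0,\tau]$. Also $h_n=G_nz_n$ for the constant operators $G_n=\langle\cdot,v_n\rangle k_n$. Let $P$ be given by Lemma \ref{glue}, and put $f=P\circ\theta$, with the parameter in Lemma \ref{trunc} small enough.

As in Step 5 of the preceding proof, a solution of \eqref{auto} on $[0,t]$ with $x(0)=0$ satisfies $x=\Phi(u,Px+v)$, where $v$ takes its values in some $K_pX$. Delaying $u$ and $v$ shows that $x(t)\in E_\tau$ for any integer $\tau\ge t$. The union of these spaces is meagre.
\end{proof}

We can now characterize the systems for which Lukes' theorem holds in the Lipschitz class.

\begin{theorem}\label{th3}
Under $\Hy1$ and $\Hy2$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $r(A,B)=\infty$.
\item[(b)] System \eqref{eq1} is controllable on $[0,T]$ whenever $T>t_m$ and $\Hy3$--$\Hy5$ hold, for any values of $L$ and $\gamma$.
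\item[(c)] For every bounded Lipschitz $C^\infty$ map $f:X\to X$, every state can be reached from $0$ by \eqref{auto} in some time.
\end{itemize}
In particular, all three fail if $(A,B)$ has a positive minimal control time.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). By Theorem \ref{th2}(ii) and Baire's theorem, (c) implies (a). Assume (a). By Theorem \ref{th1}(i), it suffices to prove the two steps below for every $\tau>0$.

\smallskip
\emph{Step 1: $\rho_\gamma(\tau)=\infty$.} Let $0<\delta\le\min(1,\tau/3)$. Let $\chi$ vanish at $0$ and $\tau$, equal $1$ on $[\delta,\tau-\delta]$, and be affine on the two remaining intervals. Using \eqref{two} with $|t-s|=\delta$ on those intervals gives
\[
\|z\|^2\le c_1\big(\|\chi z\|^2+\delta^2\|h\|^2\big),\qquad c_1=1+4c_0^2 .
\]
Apply \eqref{planch} to $\chi z$ with $\beta=0$ and $\rho=\delta^{-2}$. With $K$ depending on $\delta$, we obtain
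\[
\|\chi z\|^2\le2\delta^4\|h\|^2+2\delta^2\|z\|^2+C_\delta\big(\|B^*z\|^2+\|Kz\|^2\big).
\]
If $4c_1\delta^2\le1$, these inequalities combine to
\begin{equation}\label{small}
\|z\|^2\le6c_1\delta^2\|h\|^2+2c_1C_\delta\big(\|B^*z\|^2+\|Kz\|^2\big).
\end{equation}
Since $\delta$ is arbitrarily small, \eqref{obs} holds with $w=e^{2\gamma t}$ and any $\rho$.

\smallskip
\emph{Step 2: $W_\tau$ is onto.} This is a compactness--uniqueness argument, as in \cite{blr,duprez}. Take $h=0$ in \eqref{small} and use Lemma \ref{linear}(ii) and (iii). It follows that the map $v\mapsto B^*S^*(\cdot)v\in L^2(0,\tau;U)$ has closed range and a kernel $N_\tau$ of finite dimension.

This holds for every horizon, and the kernels decrease as the horizon grows. So $N_{\tau_1}=N_{\tau_2}$ for some $0<\tau_1<\tau_2<\tau$. For $s\le\tau_2-\tau_1$ we have $S^*(s)N_{\tau_2}\subset N_{\tau_1}=N_{\tau_2}$. Thus $N_{\tau_2}$ is invariant under $S^*$, and its elements give zero output at all times. By $\Hy2$, $N_{\tau_2}=\{0\}$. Hence $N_\tau=\{0\}$, so $W_\tau^*$ is bounded below and $W_\tau$ is onto.
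\end{proof}

We return to the setting of \cite{lakhel} and the neutral equation
\begin{equation}\label{neutral}
d[x(t)-g(t,x_t)]=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t),\qquad x_0=\varphi .
\end{equation}
Let $\mathcal C=\{x\in C([0,T];X):x(0)=\varphi(0)\}$, with the uniform distance, and write $(\bg x)(t)=g(t,x_t)$. A mild solution of \eqref{neutral} is a solution of
\[
x=b+\bg x+\Phi(u,A\bg x+\ff x),\qquad b=S(\cdot)(\varphi(0)-g(0,\varphi))+Z .
\]

\begin{corollary}\label{cor}
Let $S$ be analytic, $B$ bounded and $W_T$ onto. Then $A$ is bounded, and the following alternative holds.
\begin{itemize}
\item[(i)] If $BU$ has infinite codimension, then $r(A,B)\le\|A\|_{\mathcal L(X)}$. So a bounded Lipschitz perturbation destroys exact controllability.
\item[(ii)] If $BU$ has finite codimension, then $r(A,B)=\infty$. Moreover, let $\sigma\in L^2(0,T;\mathcal L^0_2)$, let $\ff:\mathcal C\to L^2(0,T;X)$ be continuous with bounded range, and let $\bg:\mathcal C\to C([0,T];X)$ have bounded range and Lipschitz constant less than $\frac12$. Then for each $x_1\in L^2(\Omega;X)$ there are a square integrable control and a mild solution of \eqref{neutral} with $x(T)=x_1$.
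\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{linear}(iv) and analyticity, $X=S(1)X\subset D(A)$, so $A$ is bounded. A weakly null sequence of unit vectors with $B^*v_n\to0$ exists if and only if $BU$ has infinite codimension. Taking $\lambda_n=0$ gives (i), and the first assertion of (ii) follows as well.

In case (ii), $BU$ is closed. Let $K$ be the orthogonal projection onto $(BU)^\perp$, and let $B^+$ be bounded with $BB^+=I-K$. Given $\psi\in L^2(0,T;X)$ and $\eta\in X$, put $e(t)=t\eta/T$ and $v=e'-Ae-\psi$. Then $e=\Phi(B^+v,\psi+Kv)$. With $u_v$ as in \eqref{remove}, the control $u=B^+v+u_v$ gives
\[
\Phi(u,\psi)=e+R(\psi,\eta),\qquad R(\psi,\eta)=\Phi(u_v,-Kv).
\]
The operator $R$ is compact into $C([0,T];X)$, and its values vanish at $0$ and $T$. It therefore suffices to solve, in $\mathcal C$,
\[
x=\Big[b+\bg x+\frac tT\,\eta(x)\Big]+R\big(A\bg x+\ff x,\eta(x)\big),\qquad\eta(x)=x_1-b(T)-(\bg x)(T).
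\]
The bracket is a contraction, and the last term is continuous with relatively compact range. Both are bounded by $C(1+|x_1|+\sup|b|)$. Theorem \ref{kras} and measurable selection conclude the proof as before.
\end{proof}

\begin{remark}
The bound $\frac12$ on the neutral term follows from hypothesis $\Hy3$ of \cite{lakhel}, read pathwise. Thus, for bounded coefficients and no impulses, the further smallness condition in the main theorem of \cite{lakhel} can be dropped exactly when $BU$ has finite codimension. Theorem \ref{th1} and the controllability assertions of Corollary \ref{cor} hold in real Hilbert spaces with the same proofs.
\end{remark}

\section{Examples}

\begin{example}[A double integrator]
On $X=\ell^2\times\ell^2$, the system $p'=q$, $q'=u$ is exactly controllable in every time. Here $B^*(a,b)=b$ and $(\lambda-A^*)(a,b)=(\lambda a,\lambda b-a)$, so $r(A,B)=1$. With $\theta$ from Lemma \ref{trunc} on $\ell^2$, consider
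\[
p'=q-\theta(q),\qquad q'=u,\qquad p(0)=q(0)=0 .
\]
The perturbation is smooth, bounded by $\eps$ and $(1+\eps)$-Lipschitz. Yet $p(T)$ has only finitely many nonzero coordinates, for every $T$ and every control.
\end{example}

\begin{example}[Schr\"odinger equations]
Let $M$ be a compact connected Riemannian manifold without boundary, and let $\omega\subset M$ be open and nonempty. Take $X=U=L^2(M)$, $A=i\Delta$ and $B=1_\omega$. Assume that every geodesic of some fixed length meets $\omega$, or that $M$ is an oriented surface of negative curvature. Then $(A,B)$ is exactly controllable \cite{lebeau,djn}, and for large $\mu$,
\begin{equation}\label{resolvent}
|v|\le C|1_\omega v|+C\mu^{-1/2}\log\mu\;|(\Delta+\mu)v|,\qquad v\in H^2(M).
\end{equation}
In the first case \eqref{resolvent} holds even without the logarithm, being the resolvent form of observability for the wave equation \cite{blr,miller}. In the second case it follows from the main estimate of \cite{djn}.

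Suppose that $v_n,\lambda_n$ are as in \eqref{radius}, with $(\lambda_n-A^*)v_n$ bounded. Then $(\Delta+\mu_n)v_n$ is bounded, where $\mu_n=\operatorname{Im}\lambda_n$. If a subsequence of $\mu_n$ were bounded above, the corresponding $v_n$ would be bounded in $H^1(M)$. This is impossible for a weakly null sequence of unit vectors. So $\mu_n\to+\infty$, which contradicts \eqref{resolvent}. Hence $r(A,B)=\infty$, and Theorem \ref{th3}(b) applies.

For instance, for every $c\in\R$ the saturated equation
\[
i\partial_tx+\Delta x+c\,\frac{|x|^2x}{1+|x|^2}=1_\omega u,
\]
in which $|x|$ is the pointwise modulus, is globally exactly controllable in $L^2(M)$ in every positive time. Indeed, the nonlinearity equals $cx-cx/(1+|x|^2)$. The first term only shifts $A$, and the second is bounded and Lipschitz on $L^2(M)$. The conclusion persists after adding impulses, delay terms and fractional noise satisfying $\Hy3$--$\Hy5$.

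On the flat torus $(\R/2\pi\mathbb Z)^2$, let $\omega=\{0<\xi_1<1\}$. The linear equation is again exactly controllable in every time \cite{jaffard}. But the functions $v_n=a(\xi_1)e^{in\xi_2}$, with $a\ne0$ smooth and vanishing on $(0,1)$, show that $r(A,B)<\infty$. So controllability of the linear part in arbitrarily small time is not sufficient in Theorem \ref{th3}.
\end{example}

\begin{example}[Delay can halve the critical constant]
Let $X=U=L^2(\R/2\pi\mathbb Z)$, $A=-\partial_\xi$ and $B=1_\omega$, where the complement of $\omega$ is $[0,l]$ with $0<l<2\pi$. This transport equation is exactly controllable in every time $\tau>l$. We claim that
\[
r(A,B)=\frac\pi l,\qquad\rho_0(\tau)=\frac\pi{2l}\quad\text{for all }\tau>l .
\]

The norm of $(\lambda-A^*)v$ is at least the $L^2$ norm of the derivative of the modulus of $v$. Along a sequence in \eqref{radius} with finite limit, a subsequence of the moduli therefore converges to a function in $H_0^1(0,l)$ of unit $L^2$ norm. Poincar\'e's inequality gives $r(A,B)\ge\pi/l$. The functions $e^{in\xi}\sin(\pi\xi/l)1_{[0,l]}$ give equality.

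Along a characteristic, $a(t)=z(t,\xi-t)$ satisfies $a'(t)=h(t,\xi-t)$. For $\rho<\pi/(2l)$ there is $C$ such that, for all $\xi$ and all $a\in H^1(0,\tau)$,
\[
\rho^2\int_0^\tau|a|^2dt\le\int_0^\tau|a'|^2dt+C\int_0^\tau1_\omega(\xi-t)|a|^2dt .
\]
Otherwise compactness would give $\xi$ and $a\ne0$ with $\|a'\|\le\rho\|a\|$ and $a(t)=0$ whenever $\xi-t\in\omega$. Each remaining time interval has length at most $l<\tau$, so $a$ vanishes at one of its ends. Poincar\'e's inequality then gives $\|a'\|\ge\frac\pi{2l}\|a\|$, a contradiction. Integrating in $\xi$ yields $\rho_0(\tau)\ge\pi/(2l)$.

Conversely, let $z_n(t,\xi-t)=\sqrt n\,1_{(l-1/n,l)}(\xi)\cos(\pi t/(2l))$ for $t\le l$, and $z_n=0$ afterwards. This sequence is invisible, and $\int_0^t|h_n|^2\le(\pi/(2l))^2\int_0^t|z_n|^2$ for all $t$. Inserting it in \eqref{obs}, with any nonincreasing $w$, gives $\rho_0(\tau)\le\pi/(2l)$.

Thus, for $\pi/(2l)<L<\pi/l$, every bounded $L$-Lipschitz perturbation without delay preserves exact controllability in large time. At each horizon, on the other hand, some bounded perturbation with delay, of $0$-gain at most $L$, destroys it.
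\end{example}

\end{document}
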